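\documentclass[final,hidelinks]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}

\title{An elementary proof of homoclinic persistence\\ in a model of rest-spike bistability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cirillo and Sepulchre studied a slow-fast neuron model in which a singular homoclinic trajectory marks the onset of rest-spike bistability. They showed that it persists along a continuous curve of applied currents, provided that the saddle is hyperbolic, the two jumps are nondegenerate, and the connection breaks transversally as the current varies. Their proof rests on Fenichel theory and on the blow-up analysis of folds. We prove the same result using Gronwall's inequality and the implicit function theorem. The main observation is that near a jump point, when trajectories are compared at equal voltage, the only unbounded term in the variational equation is a negative multiple of a projection. The argument also gives the persistence of hyperbolic singular spiking cycles with nondegenerate jumps.
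\end{abstract}

\section{Introduction}

A neuron is rest-spike bistable if, for the same applied current, it can either stay at rest or fire periodically. Cirillo and Sepulchre~\cite{CS} obtained this behavior by adding a slow inward current to the Morris-Lecar model, and explained it through the geometry of the singular limit. In that limit the unstable manifold of a saddle jumps twice and returns to the branch of the critical manifold it started from. Whether spiking continues depends on the side of the stable manifold on which it lands. The two cases are separated by a singular homoclinic trajectory.

The main mathematical result of~\cite{CS}, stated in its section~4.3 and proved in its appendix~A, is that this trajectory survives for small positive values of the time-scale ratio $\eps$. The saddle is assumed hyperbolic, the jumps nondegenerate, and the dependence on the current transverse. The proof is an application of the implicit function theorem, and the difficulty lies in controlling the flow and its derivative as $\eps\to0$. That control is taken from Fenichel's theory of slow manifolds and their foliations~\cite{Fenichel}, and from the theorem of Szmolyan and Wechselberger on the passage through folds~\cite{SW}, which is proved by blow-up.

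Here we prove the result under the same hypotheses without either theory. The argument has three parts:
\begin{enumerate}[i)]
  \item Along an attracting branch, the flow and its derivative converge by Gronwall's inequality.
  \item Near a jump point we use the voltage as independent variable. The unbounded term in the variational equation then only damps a component that is already small, so its size never has to be estimated.
  \item The invariant manifolds of the saddle are those of the time-one map, which by i) is an ordinary $C^1$ perturbation of its singular limit.
\end{enumerate}
The first and third parts use classical methods, going back to Tikhonov~\cite{Tikhonov} and to Perron and Irwin~\cite{Irwin}. Convergence of derivatives across a jump is also known, from longer analyses~\cite{Levinson,KKMR,SW}. Our contribution is the short argument in ii), which makes a complete proof possible in a few pages.

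Section~\ref{sec:model} fixes the model and the terminology, and section~\ref{sec:flow} proves the two convergence lemmas. Section~\ref{sec:bistability} applies them to spiking and rest, and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:connections} compares the argument with earlier ones and section~\ref{sec:conclusions} concludes. The appendix derives the theorem from the lemmas.

\section{The model and its singular limit}
\label{sec:model}

The model of~\cite{CS} is
\begin{equation}
  \label{eq:model}
  \begin{aligned}
    \eps \dot v &= i - \bar g_l(v-v_l) - S_m(v)(v-1) - n(v+1) - p(v-1)\\
    \dot n &= -n + S_n(v)\\
    \tau \dot p &= -p + S_p(v)
  \end{aligned}
\end{equation}
where $i$ is the applied current and $S_m$, $S_n$, $S_p$ are smooth sigmoids with ranges $(0,\bar g_m)$, $(0,\bar g_n)$, $(0,\bar g_p)$. We write it as
\begin{equation}
  \label{eq:system}
  \eps \dot v = f(v,y) \qquad \dot y = g(v,y)
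\end{equation}
with state $x=(v,y)$ and flow $\varphi^t_\eps$. Here $y=(n,p)$ when the current is fixed, and $y=(n,p,i)$, with $di/dt=0$, when it varies. Subscripts on $f$ and $g$ denote partial derivatives. Thus $f_y$ is a row vector, $f_yg$ is a scalar and $gf_y$ is a matrix.

As in~\cite{CS}, we work in a region where the critical manifold $f=0$ has two attracting branches $S_l$ and $S_h$, on which $f_v<0$. They are joined to a repelling branch along the folds $F_l$ and $F_h$. Each attracting branch is a graph $v=h(y)$ over an open set, and carries the \emph{reduced flow} $\psi^t$ of $\dot y=g(h(y),y)$. Its \emph{basin} is the open set of points that tend to it under the layer dynamics $v'=f$, $y'=0$. On the basin
\begin{equation}
  \label{eq:basin}
  f(v,y) = -k(v,y)\,(v-h(y))
\end{equation}
with $k$ smooth and positive. For $x$ in the basin and $t>0$ we set
\[
  \varphi^t_0(x) = \bigl(h(\psi^t(y)),\,\psi^t(y)\bigr)
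\]
as long as the reduced trajectory stays on the branch.

A \emph{jump point} is a point at which
\begin{equation}
  \label{eq:jump}
  f=f_v=0 \qquad f_{vv}\cdot(f_yg)>0
\end{equation}
These are the conditions of~\cite[section~2]{CS}: the fold is nondegenerate, and the reduced flow runs into it away from folded singularities. Reduced trajectories satisfy $f_v\dot v+f_yg=0$. Near a jump point their voltage is therefore strictly monotone, and they solve
\begin{equation}
  \label{eq:red-v}
  \frac{dy}{dv} = -\frac{f_v}{f_yg}\,g
\end{equation}
This equation is smooth across the fold, and its right-hand side vanishes there.

A \emph{singular trajectory} starts in a basin, moves along the fast fiber $y=\text{const}$ to the branch, and then follows the reduced flow. If it reaches a fold, we require that it does so at a jump point, and that the fast fiber leaving this point ends on the other attracting branch, where the reduced flow resumes. The landing points form the curves $P_l\subset S_l$ and $P_h\subset S_h$. For $\eps=0$, ``trajectory'' means singular trajectory. Convergence of arcs is meant in the Hausdorff distance.

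We call a family of maps $\Phi_\eps(z)$, defined for small $\eps\ge0$, \emph{regular} if $\Phi_\eps(z)$ and $D_z\Phi_\eps(z)$ are jointly continuous in $(z,\eps)$, including at $\eps=0$. Compositions of regular families are regular. We use the implicit function theorem with a continuous parameter~\cite[Ch.~4]{LS} in the following form. Let $\Phi_\eps(w,z)$ be regular, with $w$ in a Banach space. If $\Phi_0(w_0,z_0)=0$ and $D_w\Phi_0(w_0,z_0)$ is invertible, then for $(z,\eps)$ near $(z_0,0)$ the equation $\Phi_\eps(w,z)=0$ has exactly one solution $w_\eps(z)$ in a fixed neighborhood of $w_0$, and this solution is regular.

\section{Slow motion and jumps}
\label{sec:flow}

In this section $f$ and $g$ are any smooth functions, and $y$ has any dimension. Regularity at $\eps>0$ is the usual smooth dependence of solutions on data, so only $\eps=0$ needs attention.

\subsection{Slow motion}

\begin{lemma}
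\label{lem:slow}
Let $x_0=(v_0,y_0)$ lie in the basin of an attracting branch, and suppose that the reduced trajectory of $y_0$ stays on the branch for $0\le t\le T$, where $T>0$. Then $(t,x)\mapsto\varphi^t_\eps(x)$ is regular near $(T,x_0)$. As $(x,\eps)\to(x_0,0)$, the arc from $x$ to $\varphi^T_\eps(x)$ tends to the singular arc from $x_0$ to $\varphi^T_0(x_0)$.
\end{lemma}

\begin{proof}
Put $u=v-h(y)$ and, in this proof only, regard $k$ and $g$ as functions of $(u,y)$. By~\eqref{eq:basin},
\[
  \dot u = -\frac{k}{\eps}\,u - Dh\,g \qquad \dot y = g
\]
Let $K$ be a compact neighborhood of the singular arc inside the basin, so that $k\ge c>0$ on $K$. All estimates below are uniform for $x$ near $x_0$. While $t\le T$ and the solution is in $K$, variation of constants gives
\begin{equation}
  \label{eq:u}
  u(t) = u(0)\exp\Bigl(-\frac1\eps\int_0^t k\,ds\Bigr) + O(\eps)
\end{equation}
Hence $\int|u|\,dt=O(\eps)$, and Gronwall's inequality gives $y(t)=\psi^t(y(0))+O(\eps)$. The solution is thus close to the fast part of the singular arc for $t\le\sqrt\eps$, and to its slow part afterwards. So it stays in $K$ up to time $T$, and the arcs converge.

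A solution $(U,\eta)$ of the variational equation with unit initial vector satisfies
\[
  \dot U = -\frac{k}{\eps}\,U + O\Bigl(1+\frac{|u|}{\eps}\Bigr)(|U|+|\eta|) \qquad
  \dot\eta = g_y\eta + g_uU
\]
Since $k>0$ and $\int(1+|u|/\eps)\,dt=O(1)$, Gronwall's inequality bounds $|U|+|\eta|$ independently of $\eps$. Variation of constants and~\eqref{eq:u} then give
\[
  |U(t)| \le C(1+t/\eps)\,e^{-ct/\eps} + C\eps
\]
Therefore $U(T)$ and $\int|U|\,dt$ are $O(\eps)$. It follows that $\eta$ solves the variational equation of the reduced flow up to an error whose norm has integral $O(\eps)$, so $\eta(T)=D\psi^T(y(0))\,\eta(0)+O(\eps)$. We have shown that $\varphi^T_\eps=\varphi^T_0+O(\eps)$ in $C^1$ near $x_0$.

To include the dependence on time, multiply $f$ and $g$ by an additional slow variable $\theta$, with $\dot\theta=0$ and $\theta$ near $1$. The result just proved applies to the new system, whose time-$T$ map is $\varphi^{\theta T}_\eps$.
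\end{proof}

\subsection{Jumps}

\begin{lemma}
\label{lem:jump}
Suppose that the singular trajectory of $x_0$ follows an attracting branch to a jump point $(v_*,y_*)$. Let $\Sigma$ be a plane $v=v_+$, with $v_+$ strictly between the voltages at the two ends of the jump. For $x$ near $x_0$ and small $\eps\ge0$, the trajectory of $x$ meets $\Sigma$ at a point $J_\eps(x)$, and the family $J_\eps$ is regular. As $(x,\eps)\to(x_0,0)$, the arc from $x$ to $J_\eps(x)$ tends to the singular arc from $x_0$ to $(v_+,y_*)$.
\end{lemma}

\begin{proof}
We use $y$ as coordinate on $\Sigma$. Replacing $v$ by $-v$ if necessary, assume that both factors in~\eqref{eq:jump} are positive. Then $f(v,y_*)>0$ for $v_*<v\le v_+$. Choose a closed interval $I$ centered at $v_*$, not containing $v_+$, and a closed ball $V$ centered at $y_*$, so small that
\begin{equation}
  \label{eq:box}
  f_{vv}(v,y)>0 \qquad f_y(v,y)\,g(w,y)\ge\beta>0 \qquad (v,w\in I,\ y\in V)
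\end{equation}
In particular $f(v,y_*)\ge0$ on $I$. For $\eps>0$ we have $\dot f=f_vf/\eps+f_yg$, which is positive at any zero of $f$ in $N=I\times V$. A trajectory with $f>0$ therefore keeps this sign while it is in $N$, and solves
\begin{equation}
  \label{eq:full-v}
  \frac{dy}{dv} = \frac{\eps}{f}\,g
\end{equation}

Let $\delta>0$ be small. Just before the fold, the singular trajectory of $x_0$ crosses the plane $v=v_*-\delta$ with $\dot v>0$. By Lemma~\ref{lem:slow} and the implicit function theorem the same holds for all $(x,\eps)$ near $(x_0,0)$, and the crossing point is regular in $x$. Let $Y_\eps(v,x)$ be the solution through this point of~\eqref{eq:full-v} if $\eps>0$, and of~\eqref{eq:red-v} if $\eps=0$. Two choices of $\delta$ give the same solution for $(x,\eps)$ near $(x_0,0)$, because by Lemma~\ref{lem:slow} the trajectory stays in $N$ between the two planes.

The function $Y_0$ is smooth near $(v_*,x_0)$, and $\partial_vY_0(v_*,x_0)=0$. The singular trajectory of $x$ jumps at the voltage $w(x)$ that solves $f_v(w,Y_0(w,x))=0$, and $w$ is smooth because $f_{vv}>0$. Hence $J_0(x)=Y_0(w(x),x)$ is smooth, and $DJ_0(x_0)=D_xY_0(v_*,x_0)$. Points near $x_0$ satisfy the same hypotheses as $x_0$, so it suffices to prove that $J_\eps(x)=Y_\eps(v_+,x)$ is defined and that
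\begin{equation}
  \label{eq:goal}
  J_\eps(x)\to y_* \qquad DJ_\eps(x)\to D_xY_0(v_*,x_0)
\end{equation}
as $(x,\eps)\to(x_0,0)$ with $\eps>0$. We take this limit first and let $\delta\to0$ afterwards. The constants in $O(\cdot)$ do not depend on $\delta$.

\emph{Position.} Put $t=0$ at $v=v_*-\delta$. We may assume that $|y(0)-y_*|=O(\delta)$ and $\eps\le\delta^2$. While the trajectory is in $N$, \eqref{eq:box} gives
\[
  \eps\dot v(t) = f(v(t),y(0)) + \int_0^t f_y(v(t),y(s))\,g(v(s),y(s))\,ds \ \ge\ \beta t - C\delta
\]
Integrating, $\beta t^2/2-C\delta t\le\eps|I|\le\delta^2|I|$, so $t=O(\delta)$. Thus $y$ stays within $O(\delta)$ of $y_*$, and the trajectory leaves $N$ at the upper end of $I$. From there to $v_+$ the function $f$ has a positive lower bound near the fiber $y=y_*$, so~\eqref{eq:full-v} changes $y$ by $O(\eps)$. Since $\delta$ is arbitrary,
\begin{equation}
  \label{eq:position}
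  Y_\eps(v,x)\to y_* \quad\text{uniformly for } v_*\le v\le v_+
\end{equation}
Together with Lemma~\ref{lem:slow}, these bounds also give the convergence of arcs.

\emph{Derivative.} Let $\eta=D_xY_\eps(v,x)\,e$ for a fixed unit vector $e$. Differentiating~\eqref{eq:full-v} with respect to $x$ and multiplying by $\dot v=f/\eps$, we obtain in $N$
\begin{equation}
  \label{eq:key}
  \dot\eta = g_y\eta - \lambda\,Q\eta \qquad\text{where}\qquad
  \lambda=\frac{f_yg}{f}>0 \qquad Q=\frac{gf_y}{f_yg}
\end{equation}
The matrix $Q$ is a smooth function on $N$, independent of $\eps$, and $Q^2=Q$. So $\alpha=Q\eta$ satisfies
\[
  \dot\alpha = -\lambda\alpha + (\dot Q+Qg_y)\,\eta \qquad
  \frac{d}{dt}(\eta-\alpha) = (g_y-\dot Q-Qg_y)\,\eta
\]
Both matrices in parentheses are $O(1+\dot v)$. On the arc $|v-v_*|\le\delta$ the voltage increases and the elapsed time is $O(\delta)$, so $\int(1+\dot v)\,dt=O(\delta)$. Solve the first equation by variation of constants, using $\lambda>0$, and add the integral of the second. On this arc we get
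\[
  \eta(t) = \eta(0) - \Bigl(1-e^{-\int_0^t\lambda\,ds}\Bigr)\alpha(0) + O(\delta)\max|\eta|
\]
For small $\delta$ this implies $\max|\eta|=O(|\eta(0)|)$, and then
\begin{equation}
  \label{eq:change}
  |\eta(t)-\eta(0)| \le |\alpha(0)| + O(\delta)\,|\eta(0)|
\end{equation}

Now let $(x,\eps)\to(x_0,0)$. By regularity of the crossing point, $\eta(0)\to D_xY_0(v_*-\delta,x_0)\,e$. This vector is annihilated by $f_y$, because $f(v,Y_0(v,x))=0$ for all $x$. Hence $\alpha(0)\to0$. On the remaining interval $[v_*+\delta,v_+]$, \eqref{eq:position} keeps $f$ away from zero for fixed $\delta$, so by~\eqref{eq:full-v} the change in $\eta$ tends to zero. With~\eqref{eq:change} this gives
\[
  \limsup_{(x,\eps)\to(x_0,0)}\bigl|DJ_\eps(x)\,e - D_xY_0(v_*-\delta,x_0)\,e\bigr| = O(\delta)
\]
Letting $\delta\to0$ proves~\eqref{eq:goal}.
\end{proof}

\section{Rest-spike bistability}
\label{sec:bistability}

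We return to~\eqref{eq:model}. In the phase portrait of~\cite{CS} the reduced system has a stable node $x_l$ and a saddle $x_m$ on $S_l$. Both are fixed points of~\eqref{eq:model} for every $\eps$. One branch of the unstable manifold of $x_m$ jumps from $x_1\in F_l$ to $x_2\in P_h$, and then from $x_3\in F_h$ to $x_4\in P_l$. This portrait is found numerically in~\cite{CS}, and the features we need enter as hypotheses, as they do there. We write $J^l_\eps$ and $J^h_\eps$ for the maps of Lemma~\ref{lem:jump} associated with jumps from $F_l$ and from $F_h$.

\subsection{Bistability}

Two slow motions and two jumps define the singular return map $\Pi$ on $P_l$. Suppose that $x_4$ lies on the spiking side of the stable manifold of $x_m$, and that $\Pi$ is defined on the segment of $P_l$ between $x_4$ and $p=\bar g_p$. As observed in~\cite[section~4.1]{CS}, this segment is mapped into itself, since reduced trajectories can cross neither the continued unstable manifold nor, upwards, the line $p=\bar g_p$. So $\Pi$ has a fixed point, which corresponds to a singular cycle.

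\begin{proposition}
\label{prop:cycle}
Suppose that $\Pi$ has a fixed point with multiplier $\mu$, where $|\mu|\ne1$. For small $\eps>0$, system~\eqref{eq:model} has a hyperbolic limit cycle that tends to the singular cycle, with nontrivial multipliers tending to $0$ and $\mu$. If $|\mu|<1$ and $x_l\in S_l$ is a hyperbolic sink of the reduced system, then the cycle and $x_l$ are both asymptotically stable.
\end{proposition}

\begin{proof}
The return map $\Pi_\eps=J^h_\eps\circ J^l_\eps$, on a plane across the jump from $F_h$, is regular by Lemma~\ref{lem:jump}. Its limit $\Pi_0$ takes values in the projection of $F_h$ onto that plane. Fast fibers identify this curve with $P_l$, and the restriction of $\Pi_0$ to it with $\Pi$. At the fixed point, $D\Pi_0$ therefore has eigenvalues $0$ and $\mu$. The implicit function theorem continues the fixed point, and the eigenvalues vary continuously.

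At $x_l$ the derivative of $\varphi^1_0$ has spectral radius less than one. By Lemma~\ref{lem:slow}, in a suitable norm $\varphi^1_\eps$ is a contraction of a ball about $x_l$ whose radius does not depend on small $\eps$.
\end{proof}

The additional assumption in~\cite{CS} that the cycle is transverse to $P_l$ and $P_h$ is not needed.

\subsection{Convergence to rest}

Let $x_l\in S_l$ be a hyperbolic sink of the reduced system, and let $K$ be a compact set of points whose singular trajectories tend to $x_l$ after finitely many jumps. For small $\eps$, the two lemmas carry a neighborhood of each point of $K$ into the ball just constructed. By compactness, all of $K$ is attracted to $x_l$ for small $\eps$. We do not address the stronger assertion, made informally in~\cite[section~4.2]{CS}, that in the monostable case the exceptional set has measure zero at fixed $\eps>0$. It plays no role in the homoclinic result.

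\subsection{Homoclinic trajectory}

Suppose that at $i=i_H$ the point $x_4$ lies on the stable manifold of $x_m$ in $S_l$, so that the unstable manifold closes up into a singular homoclinic trajectory $\Gamma$. Near $x_4$, describe the reduced stable manifold of $x_m(i)$ by an equation $d(x,i)=0$ on $S_l$, where $d$ is $C^1$ and $D_xd\ne0$. The transversality condition is
\begin{equation}
  \label{eq:transverse}
  \frac{\partial}{\partial i}\Bigl[d(x_4(i),i)\Bigr]_{i=i_H}\ne0
\end{equation}
It does not depend on the choice of $d$. In~\cite{CS} it is expressed as the transversality of two surfaces in the critical manifold extended by $i$, formed by the stable and the continued unstable manifolds of $x_m(i)$. The two formulations agree, because the second surface is swept out from the curve $(x_4(i),i)$ by the reduced flow, which is tangent to the first.

\begin{theorem}
\label{thm:main}
Suppose that at $i=i_H$ the reduced system has a hyperbolic saddle $x_m\in S_l$ with a singular homoclinic trajectory $\Gamma$, passing through one jump point on $F_l$ and one on $F_h$, and that~\eqref{eq:transverse} holds. Then there are $\eps_0>0$ and a continuous function $i_H(\eps)$ on $[0,\eps_0)$, with $i_H(0)=i_H$, such that for $0<\eps<\eps_0$ and $i=i_H(\eps)$ system~\eqref{eq:model} has a trajectory homoclinic to $x_m(i)$. This trajectory tends to $\Gamma$ as $\eps\to0$.

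In a neighborhood of $i_H$ that does not depend on $\eps$, the current $i_H(\eps)$ is the only one for which the branch of the unstable manifold that follows $\Gamma$ returns from its first spike on the local stable manifold.
\end{theorem}

Appendix~\ref{sec:proof} constructs the local manifolds and proves the theorem.

\section{Connections with earlier proofs}
\label{sec:connections}

The proof in~\cite{CS} reduces the problem to one scalar equation in $i$, and we keep that last step. What changes is the justification that the equation is regular. In~\cite{CS} the manifolds of the saddle are built from a slow manifold and its foliation~\cite{Fenichel}, and the global map comes from~\cite{SW}. There the fold is put in normal form and blown up, and the flow is followed through several charts, one of which contains a Riccati equation, as in the planar analysis of Krupa and Szmolyan~\cite{KS}. Guckenheimer, Wechselberger and Young~\cite{GWY} study further how such return maps converge to their singular limits.

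Direct approaches are older. The closest in spirit is that of Levinson~\cite{Levinson}, who treated discontinuous limits, their dependence on initial data, and periodic solutions for systems containing a singularly perturbed second-order equation. Taking the fast variable as independent variable near a fold is a device of the asymptotic theory of Pontryagin, Mishchenko and Rozov~\cite{MR}. Within that theory, the variational equation of a relaxation cycle was integrated asymptotically in~\cite{KKMR}.

Blow-up and matched expansions describe the trajectory inside the fold region. They yield rates of convergence and exponential contraction across the slow manifold, which Lemma~\ref{lem:jump} does not provide and Theorem~\ref{thm:main} does not require. In~\eqref{eq:key}, all the delicate behavior near the fold is contained in the scalar $\lambda$, and we use only its sign. We are not aware of this shortcut in earlier work.

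\section{Conclusions}
\label{sec:conclusions}

With one fast variable, the transition maps along attracting branches and through nondegenerate jump points are $C^1$ perturbations of their singular limits, and two short estimates suffice to prove it. The persistence of a transverse singular homoclinic trajectory and of a hyperbolic singular cycle in the model of Cirillo and Sepulchre then follows as in a regular perturbation problem. The estimates do not use the form of the ionic currents. They do require $f_yg\ne0$ at each jump, so the variants in~\cite[section~5]{CS} that pass through a folded singularity are outside their scope.

\appendix
\section{Persistence of the homoclinic trajectory}
\label{sec:proof}

We prove Theorem~\ref{thm:main}. The local manifolds are obtained by the sequence-space argument of Perron and Irwin~\cite{Irwin}. We include it because the limit map is not invertible.

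\emph{Local manifolds.} The saddle $x_m(i)$ is smooth in $i$ and independent of $\eps$, and we translate it to the origin. By Lemma~\ref{lem:slow}, with $i$ as a slow variable, the time-one map is regular in $(x,i)$ near $(0,i_H)$. For $(i,\eps)=(i_H,0)$ its derivative at the origin has one eigenvalue $0$, one in $(0,1)$, and one $\Lambda>1$. In suitable linear coordinates $x=(\xi,\zeta)\in\mathbb R^2\times\mathbb R$, with a norm $\max(|\xi|,|\zeta|)$, it reads
\[
  \varphi^1_\eps(x) = \bigl(A\xi+R_1(x),\ \Lambda\zeta+R_2(x)\bigr) \qquad \|A\|<1
\]
The remainder $R$ also depends on $(i,\eps)$, and $R(0)=0$. Fix $\rho>0$ with $\|A\|+\rho<1$ and $1+\rho<\Lambda$. By regularity there is a closed ball $B$ about the origin on which $\|D_xR\|\le\rho$ for all $(i,\eps)$ near $(i_H,0)$.

A sequence $z_j=(\xi_j,\zeta_j)$ in $B$ is an orbit exactly when
\[
  \xi_j = A\xi_{j-1}+R_1(z_{j-1}) \qquad \zeta_j = \Lambda^{-1}\bigl(\zeta_{j+1}-R_2(z_j)\bigr)
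\]
For forward orbits, indexed by $j\ge0$, there is no equation for $\xi_0$ and we prescribe its value. For backward orbits, indexed by $j\le0$, we prescribe $\zeta_0$. The prescribed value is taken smaller in norm than the radius of $B$. In both cases the right-hand sides define a uniform contraction, in the supremum norm, of the set of sequences in $B$ that tend to zero, and its fixed point is interior. This contraction is regular in the sequence, the prescribed value and $i$, because $R$ and $D_{(x,i)}R$ are uniformly continuous in $(x,i,\eps)$ on compact sets. By the implicit function theorem the fixed point is regular. Its term $z_0$ describes the local stable and unstable manifolds as regular graphs
\[
  \zeta=\sigma_\eps(\xi,i) \qquad\text{and}\qquad \xi=\omega_\eps(\zeta,i)
\]

For $\eps=0$ the second graph is the local unstable manifold of the reduced system, and the first meets $S_l$ in its local stable manifold. The $\zeta$-axis is tangent to $S_l$ at the saddle for $i=i_H$, since it lies in the range of $D\varphi^1_0$. Hence the restriction of $\zeta-\sigma_0(\xi,i)$ to $S_l$ has nonzero differential in $x$ on a neighborhood $B'\subset\operatorname{int}B$ of the saddle, for $i$ near $i_H$.

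\emph{The connection.} Let $\zeta_u$ be the $\zeta$-coordinate of a point on the outgoing part of $\Gamma$, close to the saddle. Choose $T>0$ such that $\Gamma$ stays in $B'$ from time $T$ after its second jump onwards. Following the unstable manifold through one spike gives the point
\[
  \bigl(\xi_\eps(i),\zeta_\eps(i)\bigr) = \varphi^T_\eps\circ J^h_\eps\circ J^l_\eps\,\bigl(\omega_\eps(\zeta_u,i),\zeta_u\bigr)
\]
It lies on the local stable manifold exactly when
\[
  \Delta_\eps(i) := \zeta_\eps(i)-\sigma_\eps(\xi_\eps(i),i) = 0
\]
By Lemmas~\ref{lem:slow} and~\ref{lem:jump}, $\Delta_\eps$ is a composition of regular families, so it is regular. Moreover $\Delta_0(i)=d(x_4(i),i)$, where $d$ is the restriction of $(\zeta-\sigma_0)\circ\varphi^T_0$ to $S_l$. The reduced flow is a local diffeomorphism that preserves the stable manifold, so this $d$ is an admissible choice in~\eqref{eq:transverse}. Thus $\Delta_0(i_H)=0$ and $\Delta_0'(i_H)\ne0$.

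The implicit function theorem now gives a unique zero $i_H(\eps)$ of $\Delta_\eps$ in a fixed neighborhood of $i_H$, continuous in $\eps$. For $\eps>0$ the corresponding trajectory tends to the saddle along integer times in both directions. Since the saddle is a fixed point of a continuous flow, the trajectory is homoclinic.

As $\eps\to0$, its middle part tends to that of $\Gamma$ by the two lemmas. Its two tails, sampled at unit time steps, converge in the supremum norm by the construction above, and the uniform estimates of Lemma~\ref{lem:slow} cover the arcs between samples. Hence the whole trajectory tends to $\Gamma$. \qed

\end{document}
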